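\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{principle}[theorem]{Principle}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}}

\newcommand{\by}{\boldsymbol y}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Prob}{\mathrm P}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{\bf A Short Proof of the Consistency of the Loss Rank Criterion in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

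\begin{abstract}\noindent
The loss rank criterion chooses one model from those produced by a regularization method such as the Lasso.
Tran (2010) proved that this choice is consistent when the number of covariates is fixed.
We give a short and elementary proof.
Evaluating the true model at the parameter that minimizes the loss rank of the selected model yields a single inequality.
This inequality shows that the selected model has no more covariates than the true model and also that it contains the true model.
The proof needs no approximation by BIC, no limit theory for likelihood ratios, and no enumeration of wrong models.
It applies unchanged to i.i.d.\ errors with finite variance.
\end{abstract}

\begin{keywords}
Basic inequality, consistency, lasso, loss rank principle, variable selection
\end{keywords}

\section{Introduction}\label{secIntro}
A regularization method such as the Lasso \citep{Tibshirani:96} returns a set $\cS_\lambda$ of covariates for each value of its shrinkage parameter $\lambda$.
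Even when the true model $\cS_T$ is among these sets, a rule is needed to find it.
\cite{Tran:10} derived such a rule, the loss rank (LR) criterion, from the loss rank principle of \cite{Hutter:07} and \cite{Hutter:10}.
The main result of that paper, its Theorem~4, says that the rule finds $\cS_T$ with probability tending to one when the number $d$ of covariates is fixed.

Tran's proof first expands the criterion as BIC plus a bounded remainder, as \citet[Lemma~12]{Hutter:10} had done for subset selection.
It then follows \cite{Chambaz:06}.
Underfitted models are excluded by a law of large numbers for suprema of likelihood ratios, and overfitted models by a law of the iterated logarithm for an empirical process.
The shortest earlier route known to us keeps the expansion and continues with the classical least squares analysis of BIC; see \cite{Nishii:84}, \cite{Shao:97} and \cite{Suzuki:10}, and \cite{Wang:07} for shrinkage parameters.
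That route still consists of three asymptotic calculations: the expansion, the residual variance of each underfitted model, and the likelihood ratio of each overfitted model.
Close relatives of the LR criterion are the gMDL criterion of \cite{Hansen:01} and the local empirical Bayes criterion, whose consistency was studied by \cite{Liang:08}.

The contribution of this paper is to replace the three calculations by one inequality.
The loss rank of a model is a minimum over an auxiliary parameter $\alpha$.
We hold $\alpha$ at the value that is best for the \emph{selected} model and use the same value for the true model.
The bound $\log x\le x-1$ then turns the comparison of loss ranks into a comparison of penalized sums of squares, with no remainder term, and Pythagoras' theorem finishes the proof.
Probability enters only through Markov's inequality and the law of large numbers for the squared errors.

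The ingredients have precedents.
\cite{George:00} showed that Bayesian variable selection with fixed hyperparameters amounts to minimizing a penalized sum of squares.
Holding a nuisance parameter at its fitted value is familiar from the scaled Lasso \citep{Sun:12}.
Comparing a penalized minimizer with the truth is the ``basic inequality'' method \citep{Buhlmann:11}, and \cite{Zhang:12} control both the size and the error of $\ell_0$-penalized least squares estimators.
What we add is the observation that the definition of the loss rank gives such an inequality directly, and that this is enough for the whole theorem.
No result from these papers is assumed in the proof.

Section~\ref{secLoRP} recalls the loss rank principle.
Section~\ref{secLR} computes the criterion, proves the comparison inequality and states the theorem.
Section~\ref{secEx} illustrates the role of identifiability, and Section~\ref{secCon} concludes.
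The theorem is proved in the appendix.

\section{The loss rank principle}\label{secLoRP}
The principle scores a model by the volume of the set of response vectors that it would fit at least as well as it fits the observed vector $\by\in\mathbb R^n$.
Suppose that the fitted vector is $M\by$ for a matrix $M$.
To keep the volume finite, the squared loss is replaced by
\[
\|\by-M\by\|^2+\alpha\|\by\|^2=\by^\top A_\alpha\by,\qquad
A_\alpha:=(I-M)^\top(I-M)+\alpha I,\quad \alpha>0 .
\]
The set in question is then an ellipsoid.
Up to a term depending only on $n$, the logarithm of its volume is
\begin{equation}\label{eqDef}
\LR_M^\alpha:=\tfrac n2\log(\by^\top A_\alpha\by)-\tfrac12\log\det A_\alpha .
\end{equation}

\begin{principle}[\citealp{Hutter:10}]
Among the models under consideration, choose one that minimizes $\LR_M:=\inf_{\alpha>0}\LR_M^\alpha$.
\end{principle}

\section{The LR criterion}\label{secLR}
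We work in the setting of \cite{Tran:10}.
The data satisfy
\[
\by=X\bb+\sigma\be,
\]
where $X$ is a non-random $n\times d$ matrix and $\sigma>0$.
The true model is $\cS_T=\{j:\beta_j\ne0\}$, and $d^*=|\cS_T|$.
For $\cS\subseteq\{1,\dots,d\}$, let $M_\cS$ be the orthogonal projection onto the span of the columns of $X$ indexed by $\cS$, and put
\[
\hat\by_\cS=M_\cS\by,\qquad R_\cS=\|\by-\hat\by_\cS\|^2,\qquad \rho_\cS=R_\cS/\|\by\|^2 .
\]
We write $\Pi$ for the projection onto the span of all $d$ columns.

A standing assumption of \cite{Tran:10} is that the covariates are linearly independent.
This has to be understood as a condition that persists as $n\to\infty$.
We need only the following weak form of it:
\begin{equation}\label{eqId}
\frac{\Delta_n}{\log n}\to\infty,\qquad\text{where}\quad
\Delta_n:=\min_{\cS\not\supseteq\cS_T}\|(I-M_\cS)X\bb\|^2 .
\end{equation}
The comments in Section~\ref{secCons} explain why this asks less than the original proof does.

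\subsection{Computing the criterion}
For $M=M_\cS$, the matrix $A_\alpha$ has the eigenvalue $\alpha$ with multiplicity $|\cS|$, and its other eigenvalues equal $1+\alpha$.
So \eqref{eqDef} becomes
\begin{equation}\label{eqLRa}
\LR_\cS^\alpha=\frac n2\log\|\by\|^2+\frac n2\log\frac{\rho_\cS+\alpha}{1+\alpha}
+\frac{|\cS|}2\log\Big(1+\frac1\alpha\Big).
\end{equation}
For completeness we repeat the minimization carried out by \cite{Hutter:10}.
The derivative of \eqref{eqLRa} in $\alpha$ is
\[
\frac{\big((1-\rho_\cS)n-|\cS|\big)\alpha-\rho_\cS|\cS|}{2\alpha(1+\alpha)(\rho_\cS+\alpha)} .
\]
If $\rho_\cS>0$ and $0<|\cS|<(1-\rho_\cS)n$, the minimum is therefore attained at
\begin{equation}\label{eqAlpha}
\alpha_\cS=\frac{\rho_\cS|\cS|}{(1-\rho_\cS)n-|\cS|}.
\end{equation}
Assumption (A3) below guarantees these conditions for every candidate model once $n$ is large.
Substituting \eqref{eqAlpha} into \eqref{eqLRa} gives
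$\LR_\cS=\frac n2\log\|\by\|^2-\frac n2\KL(\frac{|\cS|}n\,\|\,1-\rho_\cS)$,
where $\KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.
The LR criterion selects
\begin{equation}\label{eqLRC}
\hat\lambda_\LR\in\argmin_\lambda\LR_{\cS_\lambda}
=\argmax_\lambda\KL\Big(\frac{|\cS_\lambda|}n\,\Big\|\,1-\rho_{\cS_\lambda}\Big),
\end{equation}
where $\lambda$ runs over the candidate shrinkage parameters.
The sets $\cS_\lambda$ may depend on the data in any way, and ties may be broken arbitrarily.

\subsection{Model selection consistency for fixed $d$}\label{secCons}
The three assumptions of \cite{Tran:10} are as follows.
\begin{itemize}
\item[(A1)] For some non-random sequence $\lambda_n$, w.p.1 and for all large $n$, the value $\lambda_n$ is a candidate and $\cS_{\lambda_n}=\cS_T$.
\item[(A2)] The errors $\epsilon_1,\dots,\epsilon_n$ are independent standard normal variables.
\item[(A3)] For some constants $0<c_1\le c_2<1$, w.p.1 every candidate $\lambda$ satisfies $c_1\le\rho_{\cS_\lambda}\le c_2$.
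\end{itemize}

\paradot{Comments}
Since $\rho_\emptyset=1$, Assumption (A3) excludes the empty model from the candidates.

Condition \eqref{eqId} does not narrow the original theorem.
The appendix of \cite{Tran:10} takes the Kullback--Leibler distance per observation from the true distribution to any model $\cS\not\supseteq\cS_T$ to be positive in the limit.
Minimizing over the coefficients and the variance shows that this distance is
\[
\tfrac12\log\Big(1+\frac{\|(I-M_\cS)X\bb\|^2}{n\sigma^2}\Big).
\]
Thus the original proof uses linear independence in the form $\liminf\Delta_n/n>0$, which implies \eqref{eqId}.
Example~2 shows that the conclusion can fail when $\Delta_n/\log n\to0$, even if $X$ has full rank and (A1)--(A3) hold.

\medskip
The key step is a deterministic comparison.

\begin{lemma}\label{lemComp}
Suppose that $\LR_\cS\le\LR_{\cS'}$ and that the infimum defining $\LR_\cS$ is attained at $\alpha>0$. Then
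\begin{equation}\label{eqComp}
R_\cS+w|\cS|\le R_{\cS'}+w|\cS'|,\qquad\text{where}\quad
w:=\frac{\|\by\|^2}n(\rho_\cS+\alpha)\log\Big(1+\frac1\alpha\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\LR_\cS^\alpha=\LR_\cS\le\LR_{\cS'}\le\LR_{\cS'}^\alpha$.
By \eqref{eqLRa} and $\log x\le x-1$,
\[
(|\cS|-|\cS'|)\log\Big(1+\frac1\alpha\Big)
\le n\log\frac{\rho_{\cS'}+\alpha}{\rho_\cS+\alpha}
\le n\,\frac{\rho_{\cS'}-\rho_\cS}{\rho_\cS+\alpha}.
\]
Multiply by $(\rho_\cS+\alpha)\|\by\|^2/n$.
\end{proof}

\begin{theorem}[Consistency of the LR criterion; \citealp{Tran:10}]\label{thmMain}
Let $d$ be fixed, and let the standing condition \eqref{eqId} and Assumptions (A1)--(A3) hold.
Then every choice of $\hat\lambda_\LR$ in \eqref{eqLRC} satisfies
\[
\Prob(\cS_{\hat\lambda_\LR}=\cS_T)\to1\qquad\text{as }n\to\infty .
\]
\end{theorem}

The proof, given in the appendix, applies Lemma~\ref{lemComp} once, to the selected model and the true model.
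The price $w$ of a covariate is of order $\log n$, whereas no model can improve on the residual sum of squares of the true one by more than $\sigma^2\|\Pi\be\|^2$.
So the selected model has at most $d^*$ covariates.
The same inequality puts its fitted vector within $O(\sqrt{\log n})$ of $X\bb$, which requires all $d^*$ true covariates.

\subsection{Other errors and almost sure convergence}
The proof is deterministic on the event $E_n$ defined in the appendix.
Variants of the theorem therefore only require another look at that event.

\paradot{Non-Gaussian errors}
Assumption (A2) is used only to ensure that $\mathrm E\|\Pi\be\|^2\le d$ and that $\|\be\|^2/n\to1$ in probability.
Both hold for i.i.d.\ errors with mean zero and variance one, so the theorem holds for such errors.
Both also survive centering of the data.
Indeed, when $X$ is centered, centering $\be$ leaves $\Pi\be$ unchanged and lowers $\|\be\|^2/n$ by $\bar\epsilon^{\,2}$, which tends to zero in probability.

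\paradot{Almost sure convergence}
\cite{Tran:10} describes the limit in Theorem~\ref{thmMain} as recovery of the true model with probability one for large $n$.
This is also true in the literal sense when observations accumulate.
Suppose that the rows of $X$ and the Gaussian errors are the first $n$ terms of infinite sequences, and that the eigenvalues of $X^\top X/n$ are eventually bounded away from $0$ and $\infty$.
As a process in $n$, the $j$th coordinate of $X^\top\be$ is distributed as a Brownian motion $B$ observed at the times $\sum_{i\le n}x_{ij}^2=O(n)$.
The classical law of the iterated logarithm, $\limsup_{t\to\infty}|B_t|/\sqrt{2t\log\log t}=1$ w.p.1, gives
\[
\|\Pi\be\|^2=\be^\top X(X^\top X)^{-1}X^\top\be=O(\log\log n)\quad\text{w.p.1.}
\]
Together with (A1), (A3) and the strong law of large numbers, this shows that w.p.1 the event $E_n$ occurs for all large $n$.
Hence w.p.1 we have $\cS_{\hat\lambda_\LR}=\cS_T$ for all large $n$.

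\section{Examples}\label{secEx}
The first example shows that the usual designs satisfy \eqref{eqId}.
The second shows that $\log n$ is the right scale in that condition.

\paradot{Example 1: regular designs}
Suppose that the smallest eigenvalue of $X^\top X/n$ is at least $\kappa>0$ for large $n$.
If $\cS$ omits some $j\in\cS_T$, every vector $\boldsymbol b$ supported on $\cS$ satisfies $\|X(\bb-\boldsymbol b)\|^2\ge\kappa n\beta_j^2$.
Hence $\Delta_n\ge\kappa n\min_{j\in\cS_T}\beta_j^2$, and \eqref{eqId} holds.
By conditioning on $X$, this also covers i.i.d.\ rows that are independent of the errors and have a finite, nonsingular second moment matrix.

\paradot{Example 2: a weak covariate}
Let $d=2$, $\sigma=1$ and $\bb=(1,1)^\top$.
Take centered orthogonal columns with $\|\bx_1\|^2=n$ and $\|\bx_2\|^2=m_n$, where $0<m_n=o(\log n)$.
Then $\Delta_n=m_n$ for large $n$, and
\[
\bx_1^\top\by=n+\sqrt n\,Z_1,\qquad \bx_2^\top\by=m_n+\sqrt{m_n}\,Z_2,
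\]
where $Z_1,Z_2$ are standard normal variables depending on $n$.
By the Borel--Cantelli lemma, $Z_j=O(\sqrt{\log n})$ and $\|\be\|^2/n\to1$ w.p.1.

The Lasso, which minimizes $\|\by-X\boldsymbol b\|^2+\lambda\|\boldsymbol b\|_1$, keeps covariate $j$ exactly when $|\bx_j^\top\by|>\lambda/2$.
So w.p.1 the nonempty models on its path are eventually $\{1\}$ and $\{1,2\}$, and $\rho_\cS\to\frac12$ for both.
Let the candidates be those $\lambda$ with $\frac14\le\rho_{\cS_\lambda}\le\frac34$.
Then (A1)--(A3) hold, with $\lambda_n=0$.
If $\cS_T=\{1,2\}$ is selected in preference to $\{1\}$, Lemma~\ref{lemComp} gives
\[
w\le R_{\{1\}}-R_{\{1,2\}}=(\sqrt{m_n}+Z_2)^2=o_\Prob(\log n).
\]
On the other hand, $w$ is of exact order $\log n$ with probability tending to one.
This is \eqref{eqW} below, whose derivation does not use \eqref{eqId}.
Therefore $\Prob(\cS_{\hat\lambda_\LR}=\cS_T)\to0$.

\section{Conclusions and outlook}\label{secCon}
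The consistency of the LR criterion follows from one comparison between the selected model and the true model, made at a common value of $\alpha$.
The argument does not rely on normality, and it allows the separation $\Delta_n$ to grow at any rate faster than $\log n$.
Lemma~\ref{lemComp} itself places no restriction on $d$.
It may therefore be useful when $d$ grows with $n$, a case that we have not treated.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $E_n$ be the event that $\cS_T$ is a candidate model, the bounds in (A3) hold, and
\[
\|\Pi\be\|^2\le\sqrt{\log n},\qquad n/2\le\|\be\|^2\le2n .
\]
Since $\mathrm E\|\Pi\be\|^2=\operatorname{tr}\Pi\le d$, Markov's inequality, the law of large numbers, (A1) and (A3) give $\Prob(E_n)\to1$.
Let $\cS=\cS_{\hat\lambda_\LR}$.
We show that $\cS=\cS_T$ on $E_n$ for all large $n$.
Below, $a\asymp b$ means that $a/b$ lies between two positive constants.
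All constants, and the threshold for $n$, are non-random.

By (A3) and \eqref{eqAlpha}, $\rho_\cS\asymp1$ and $\alpha_\cS\asymp1/n$.
By (A3) and $\|M_{\cS_T}\be\|\le\|\Pi\be\|$, also
$\|\by\|^2\asymp R_{\cS_T}=\sigma^2(\|\be\|^2-\|M_{\cS_T}\be\|^2)\asymp n$.
So the weight in \eqref{eqComp} satisfies
\begin{equation}\label{eqW}
w\asymp\log n .
\end{equation}

Because $\cS_T$ is a candidate, $\LR_\cS\le\LR_{\cS_T}$, and Lemma~\ref{lemComp} gives
\[
\|\by-\hat\by_\cS\|^2+w(|\cS|-d^*)\le R_{\cS_T}\le\|\by-X\bb\|^2 .
\]
Subtract $\|\by-\Pi\by\|^2$ from both ends.
As $\hat\by_\cS$ and $X\bb$ lie in the range of $\Pi$, Pythagoras' theorem yields
\begin{equation}\label{eqBasic}
\|\Pi\by-\hat\by_\cS\|^2+w(|\cS|-d^*)\le\|\Pi\by-X\bb\|^2=\sigma^2\|\Pi\be\|^2\le\sigma^2\sqrt{\log n}.
\end{equation}
By \eqref{eqW}, the right-hand side is less than $w$ for large $n$.
Hence $|\cS|\le d^*$, and \eqref{eqBasic} also gives
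\[
\|\hat\by_\cS-X\bb\|\le\|\hat\by_\cS-\Pi\by\|+\|\Pi\by-X\bb\|\le\sqrt{(d^*+1)w}+\sqrt w .
\]
By \eqref{eqW} and \eqref{eqId}, this is less than $\sqrt{\Delta_n}$ for large $n$.
Since $\hat\by_\cS$ lies in the range of $M_\cS$, the definition of $\Delta_n$ forces $\cS\supseteq\cS_T$.
Together with $|\cS|\le d^*$, this gives $\cS=\cS_T$.
\end{proof}

\end{document}
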